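\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\curl}{curl}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tL}{\widetilde{L}}
\newcommand{\tC}{\widetilde{C}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\tU}{\widetilde{U}}
\newcommand{\ba}{\bar{\alpha}}
\newcommand{\nm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Commuting prolongations and a uniformly convergent\\ algebraic V-cycle
for edge elements on shape-regular meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note constructs algebraic nodal and edge prolongations which commute with
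the discrete gradient, and proves that the associated V-cycle converges
uniformly. We consider lowest order elements on any shape-regular tetrahedral
mesh of a Lipschitz polyhedron, with either the natural or the essential
condition on the whole boundary. The construction uses the incidence relations,
the stiffness and mass matrices, and the edge lengths up to a fixed factor. It
needs no coordinates, no refinement history and no quasi-uniformity. The bound
on the contraction factor depends on that factor, the domain, the shape
regularity, the bounds on the coefficients and one sufficiently large
parameter. It is independent of the size and grading of the mesh, of the number
of levels and of the weight $\tau>0$ of the mass term. For $N$ vertices, a cycle
costs $O(N)$ operations, after a set-up costing $O(N\log^3(2+1/h_{\min}))$. The
same result holds for nodal and face elements.

\medskip
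\noindent\textbf{Résumé. Prolongements commutatifs et convergence uniforme d'un
V-cycle algébrique.} Sur tout maillage tétraédrique régulier, éventuellement
gradué, d'un polyèdre lipschitzien, nous construisons sans coordonnées un
V-cycle algébrique pour les éléments d'arête de plus bas degré. Ses
prolongements commutent avec le gradient et le coût d'un cycle est linéaire.
Pour des coefficients bornés et uniformément positifs, et une condition de même
type sur tout le bord, il converge uniformément.
\end{abstract}

\section*{Version française abrégée}

Musy, Nicolas et Perrussel~\cite{MNP} ont caractérisé les graphes grossiers pour
lesquels la relation~\eqref{eq:commute} admet une solution locale. Il restait à
savoir si une telle hiérarchie peut fournir une méthode dont la convergence ne
se dégrade pas avec le maillage.

Nous partons d'une partition de l'unité définie à l'aide des distances dans le
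graphe. Ses mineurs~\eqref{eq:minors} résolvent les problèmes de flot
de~\cite{MNP}, et deux filtres polynomiaux~\eqref{eq:alphabeta} en réduisent
l'énergie sans détruire la commutativité. Les sommets grossiers sont un peu plus
denses que ne l'exige la largeur des filtres. Cet excès, réglé localement
par~\eqref{eq:Phi}, rend sommables les erreurs des différents niveaux tout en
conservant un coût linéaire. Sous les hypothèses de la
Section~\ref{sec:notation}, le Théorème~\ref{thm:main} établit la convergence
uniforme. Le coût est estimé à la Section~\ref{sec:cost}.

\section{Introduction}

Edge element discretizations of $\curl\curl+\tau$ lead to matrices whose
stiffness part vanishes on all discrete gradients. When nested meshes are given,
Hiptmair's hybrid smoother yields efficient multigrid methods~\cite{Hip}, also
under local refinement~\cite{HZ}. When a single unstructured mesh is given,
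coarse nodal and edge functions have to be formed as linear combinations of the
fine ones, with matrices of coefficients $\alpha$ and $\beta$. Reitzinger and
Schöberl~\cite{RS} keep the kernel visible on the coarse level by requiring
\begin{equation}\label{eq:commute}
  G^h\alpha=\beta G^H,
\end{equation}
where $G^h$ and $G^H$ are the incidence matrices of a fine and a coarse graph.
Musy, Nicolas and Perrussel~\cite{MNP} showed that each row
of~\eqref{eq:commute} is a flow problem on a subgraph of the coarse graph. These
problems are solvable for every admissible $\alpha$ exactly when the subgraphs
are connected. They also pointed out that~\eqref{eq:commute} alone does not make
the method efficient. We ask whether a commuting hierarchy can always be built
from the graph so that a cycle has linear cost and converges at a rate
independent of the mesh.

Several commuting methods perform well in experiments. They rely on smoothed
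prolongations~\cite{BGHRT,HTBGR,BO}, on Whitney's formula applied to a partition
of unity~\cite{BDV}, on modified aggregation~\cite{NP} or on energy
minimization~\cite{TG}. We know of no level-independent convergence theorem for
any of them on unstructured meshes, even quasi-uniform ones. The recent bound
of~\cite{SBFKS} is robust with respect to jumps of the curl coefficient, which
ours is not, but it concerns two grids and quasi-uniform meshes and assumes a
smoothing property. The preconditioner of Hiptmair and Xu~\cite{HX} takes
another route: it uses the vertex coordinates and reduces the question to scalar
problems. For scalar problems, the bounds of~\cite{VBM,BVV} for smoothed
aggregation deteriorate with the number of levels. On general shape-regular
meshes, the auxiliary grid method of Grasedyck, Wang and Xu~\cite{GWX} uses
coordinates and loses a logarithm in the convergence rate.

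We answer the question positively for all shape-regular tetrahedral meshes of a
fixed Lipschitz polyhedron and for coefficients of bounded contrast. Nodal, edge
and face elements are treated together. The tentative prolongations are given by
the formula of Boonen, Deliège and Vandewalle~\cite{BDV}. They are filtered in
the commuting way of~\cite{HTBGR,BO}, with the polynomial of smoothed
aggregation theory~\cite{BVV}. The analysis uses shifted averages of the degrees
of freedom, as in~\cite{Sch,EG}, and the cone construction of algebraic
topology. What we add is a local rule for oversampling the coarse vertices, and
an energy inequality which prevents losses from accumulating over the levels.
The result is asymptotic: the parameter required by the proof is very large, and
we make no claim about practical performance.

\section{Notation and statement of the result}\label{sec:notation}

Let $\Omega\subset\R^3$ be a connected polyhedron of diameter $1$ which is
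locally the epigraph of a Lipschitz function. Its topology is arbitrary. It
carries a conforming shape-regular tetrahedral mesh with $N$ vertices. Fix
$k\in\{0,1,2\}$, and identify a Whitney $k$-form with the cochain of its
integrals over the $k$-simplices. These are the nodal, edge and face elements,
and $d$ is the gradient, the curl or the divergence. We impose either no
boundary condition (\emph{natural case}) or a vanishing trace on all of
$\partial\Omega$ (\emph{essential case}). The matrix to be inverted is
\[
  A_0=K_0+\tau M_0,\qquad u^TK_0u=\int_\Omega \mathsf a\,du\cdot du,\qquad
  u^TM_0u=\int_\Omega \mathsf b\,u\cdot u,\qquad \tau>0,
\]
where $\mathsf a,\mathsf b$ are symmetric, measurable, bounded and uniformly
positive definite.

Each edge of the mesh is given a length which is correct up to a fixed factor.
For $k=1$, the diagonal of the mass matrix, before the boundary unknowns are
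removed, supplies such lengths. Let $\dist$ be the resulting path distance on
the graph, $h_p$ the length of the shortest edge at the vertex $p$, and
$h_{\min}=\min_p h_p$.

By the \emph{data} we mean $\Omega$, the shape regularity constant, the bounds
on $\mathsf a,\mathsf b$ and the factor just mentioned. The constants in
$\lesssim$, $\approx$, $O(1)$, and those written $c,C$, depend only on the data.
With a subscript $m$ they may also depend on the integer parameter $m$ of the
method. Throughout, $m$ exceeds a threshold determined by the data.

Let $h(x)$ be the diameter of an element containing $x\in\overline\Omega$. We
use the standard facts
\begin{equation}\label{eq:mesh}
  h(x')\lesssim h(x)+|x-x'|,\qquad \dist(p,q)\approx|p-q|,\qquad
  |\Omega\cap B(x,t)|\approx t^3\quad(t\lesssim1).
\end{equation}
For the first, note that $x,x'$ are joined in $\overline\Omega$ by a curve of
length $\lesssim|x-x'|$, and that the piecewise affine interpolant of $(h_p)$ is
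comparable to $h$ and has a bounded gradient. The second follows by walking
along such a curve with steps of length $ch$.

\paragraph{Scales.} Put $\ell_j=m^jh_{\min}$. The last level $J$ is the largest
$j\ge0$ with $\ell_j\le\min(1,\tau^{-1/2})$, or $0$ if there is none. A vertex
$p$ is \emph{$j$-active} if $h_p\le\ell_j$. A simplex is $j$-active if one of
its vertices is. Other vertices and simplices are \emph{$j$-frozen}. Summing
over all the vertices of the mesh, we define
\begin{equation}\label{eq:Phi}
  \Phi_j(p)=1+\sum_q\frac{\ell_j^2\min(h_q,\ell_j)^2}{(\ell_j+\dist(p,q))^4}.
\end{equation}
We choose radii $r_j$, with $r_{-1}=0$, and define local sizes $s_j$ by
\[
  r_j(p)\approx\ell_j\Phi_j(p)^{-1/9},\qquad r_j(p)\le\ell_j/3,\qquad
  s_j(p)=h_p+r_{j-1}(p)\qquad(j\ge0).
\]
On a quasi-uniform mesh, $r_j\approx m^{-j/9}\ell_j$ for $j\le J$. This is the
oversampling. Term by term, $\Phi_j(q)\le(1+\dist(p,q)/\ell_j)^4\Phi_j(p)$ and
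$m^{-2}\le\Phi_{j+1}/\Phi_j\le m^4$. Hence, for $j\ge 0$,
\begin{equation}\label{eq:r}
  r_j(q)\approx r_j(p)\ \text{ if }\dist(p,q)\lesssim\ell_j,\qquad
  m^{5/9}\lesssim r_{j+1}(p)/r_j(p)\lesssim m^{11/9}.
\end{equation}
In particular $s_j\lesssim s_{j+1}\lesssim_m s_j$ and
$s_j\gtrsim_m\ell_j\Phi_j^{-1/9}$.

\paragraph{Coarse graphs.} Let $X_0$ be the set of all vertices. To form
$X_{j+1}$, run through $X_j$ and keep $p$ unless $\dist(p,n)<r_j(n)$ for a
vertex $n$ already kept. For $p\in X_j$ and $n\in X_{j+1}$, set
\begin{equation}\label{eq:tents}
  \ba_{pn}=\frac{(2-\dist(p,n)/r_j(n))_+}
  {\sum_{n'\in X_{j+1}}(2-\dist(p,n')/r_j(n'))_+}.
\end{equation}
The denominator is at least $1$. Following~\cite{MNP}, and omitting the level,
we write
\[
  L_n=\{p:\ba_{pn}\ne0\},\qquad \tL_p=\{n:\ba_{pn}\ne0\},\qquad
  \tC_\sigma=\bigcup_{p\in\sigma}\tL_p .
\]
Let $\cS_0$ be the $k$-skeleton of the mesh. The abstract complex $\cS_{j+1}$
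consists of the nonempty subsets, with at most $k+1$ elements, of the sets
$\tC_\sigma$, $\sigma\in\cS_j$. In the essential case, $\cS_0^\partial$ consists
of the simplices of $\cS_0$ contained in $\partial\Omega$, and it generates
subcomplexes $\cS_j^\partial$ by the same rule. In the natural case these are
empty.

Let $V_j$ and $W_j$ be the spaces of $k$-cochains and $(k-1)$-cochains of
$\cS_j$ which vanish on $\cS_j^\partial$, with $W_j=\{0\}$ if $k=0$. Let
$G_j:W_j\to V_j$ be the coboundary. For $k=1$ it is the edge-node incidence
matrix of the graph $\cS_j$, with the rows and columns of $\cS_j^\partial$
removed. The tentative prolongation of $i$-cochains, $i\le k$, is
\begin{equation}\label{eq:minors}
  (T_jv)(p_0,\dots,p_i)=\sum_{n_0,\dots,n_i}\ba_{p_0n_0}\cdots\ba_{p_in_i}\,
  v(n_0,\dots,n_i).
\end{equation}
Since $v$ is alternating, the entries of $T_j$ are the minors
$(T_j)_{\sigma\eta}=\det(\ba_{pn})_{p\in\sigma,n\in\eta}$. For $k=1$, the
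subgraph induced by $\tC_\sigma$ is complete, and the row $\sigma$ of $T_j$
solves the flow problem of~\cite{MNP} on it.

A \emph{lineage} is a sequence $p_0,\dots,p_j$ with $p_l\in X_l$ and
$p_{l+1}\in\tL_{p_l}$.

\begin{lemma}\label{lem:geo}
\begin{enumerate}
\item[(i)] A $j$-frozen vertex $p$ belongs to $X_{j+1}$, and $L_p=\tL_p=\{p\}$.
The $j$-frozen simplices are the same in $\cS_0,\dots,\cS_{j+1}$, and likewise
in the boundary complexes. Their rows and columns in $T_j$ are unit vectors.
\item[(ii)] Distinct $p,q\in X_j$ satisfy $\dist(p,q)\gtrsim s_j(p)$. The set
$\tL_p$ has $O(1)$ elements $n$, and $s_{j+1}(n)\approx s_{j+1}(p)$ for each.
\item[(iii)] Every lineage satisfies $\dist(p_0,p_j)\le3r_{j-1}(p_j)$.
\item[(iv)] If $p,q\in\sigma\in\cS_j$, then
$\dist(p,q)\lesssim s_j(p)\approx s_j(q)$. Each vertex belongs to $O(1)$
simplices of $\cS_j$.
\item[(v)] If $\sigma$ is an $i$-simplex and $p\in\sigma$, then
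$|(T_j)_{\sigma\eta}|\lesssim(s_j(p)/s_{j+1}(p))^i$. This entry vanishes unless
$\eta\subset\tC_\sigma$ and $\eta$ meets $\tL_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Distinct vertices satisfy $\dist(p,q)\ge\max(h_p,h_q)$. Since $2r_j<\ell_j$,
this gives (i). For $j\ge1$, distinct $p,q\in X_j$ are also at least
$\min(r_{j-1}(p),r_{j-1}(q))$ apart. By~\eqref{eq:r} these two radii are
comparable, unless the distance exceeds $\ell_{j-1}$. This gives the separation
in (ii), and a volume count bounds $\tL_p$. If $n\in\tL_p$ and $n\ne p$, both
$s_{j+1}(n)$ and $s_{j+1}(p)$ are comparable to $r_j(n)$.

Assertion (iii) follows by induction, because $\dist(p_{j-1},p_j)<2r_{j-1}(p_j)$
and, for large $m$, $3r_{j-2}(p_{j-1})\le r_{j-1}(p_j)$.

In (iv), $p$ and $q$ end lineages which start in a common simplex of the mesh.
Thus (iii) gives $\dist(p,q)\lesssim s_j(p)+r_{j-1}(q)$. If $h_p\le\ell_{j-1}$,
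this is $\lesssim\ell_{j-1}$, so that $r_{j-1}(q)\approx r_{j-1}(p)$. Otherwise
$r_{j-1}(q)\le h_p$. In both cases $\dist(p,q)\lesssim s_j(p)$, and the rest of
(iv) follows from (ii).

For (v), subtract row $p$ from the other rows of the minor. By (ii), (iv)
and~\eqref{eq:tents}, their entries become
$\lesssim\min(1,s_j(p)/r_j(p))\lesssim s_j(p)/s_{j+1}(p)$. If $\eta$ is not as
stated, the minor has a zero row or column.
\end{proof}

\paragraph{Prolongations.} Put $\theta=1/24$ and $\nu=\lceil m^{0.99}\rceil$.
Weights on $X_j$ are defined by
\[
  \omega_0(p)=m^3h_p^3,\qquad
  \omega_{j+1}(n)=\begin{cases}
  m^\theta\sum_{p\in L_n}\omega_j(p)&\text{if $n$ is $j$-active},\\
  \omega_j(n)&\text{otherwise}.\end{cases}
\]
On $i$-cochains, let $D_j$ be the diagonal matrix with entries
\[
  D_j(\sigma)=\sum_{p\in\sigma,\ h_p\le\ell_j}s_j(p)^{-2i}\omega_j(p).
\]
We denote $\ell_j^2D_j^+$ by $R_j$ on $V_j$ and by $R_j'$ on $W_j$, where ${}^+$
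is the pseudo-inverse, and we put $\hR_j=G_jR_j'G_j^T$. These matrices involve
only $j$-active simplices. Let $P$ be the polynomial of degree $\nu$ such that
\begin{equation}\label{eq:P}
  P(\sin^2\varphi)=\frac{\sin((2\nu+1)\varphi)}{(2\nu+1)\sin\varphi}
  =\frac1{2\nu+1}\sum_{|a|\le\nu}\cos(2a\varphi).
\end{equation}
With $K_j'=G_j^TM_jG_j$, $S_j=P(R_jK_j)$ and $\hS_j=P(\hR_jM_j)$, the
prolongations are
\begin{equation}\label{eq:alphabeta}
  \alpha_j=P(R_j'K_j')\,T_j:W_{j+1}\to W_j,\qquad
  \beta_j=\hS_jS_jT_j:V_{j+1}\to V_j .
\end{equation}
The coarse matrices are $K_{j+1}=\beta_j^TK_j\beta_j$,
$M_{j+1}=\beta_j^TM_j\beta_j$ and $A_j=K_j+\tau M_j$. They are allowed to be
singular.

\begin{lemma}\label{lem:commute}
On every level, $G_j\alpha_j=\beta_jG_{j+1}$, $K_jG_j=0$ and
$K'_{j+1}=\alpha_j^TK_j'\alpha_j$.
\end{lemma}

\begin{proof}
The rows of $\ba$ sum to $1$, so~\eqref{eq:minors} commutes with the coboundary.
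If $K_jG_j=0$, then $S_jG_j=G_j$ and
$\beta_jG_{j+1}=\hS_jG_jT_j=G_jP(R_j'K_j')T_j$. The identities on level $j+1$
follow.
\end{proof}

\paragraph{The cycle.} The smoother is Hiptmair's hybrid iteration in Jacobi
form, $E_j=\frac13(R_j+\tau^{-1}\hR_j)$. With one step before and one step after
the coarse correction, the V-cycle is the matrix $Q_0$ given by
\begin{equation}\label{eq:cycle}
  Q_j=2E_j-E_jA_jE_j+(I-E_jA_j)\beta_jQ_{j+1}\beta_j^T(I-A_jE_j),\qquad j<J.
\end{equation}
If $\tau\le1$, we take $Q_J=A_J^+$. If $\tau>1$, the last level may be large,
and we use one block Jacobi step on it. Let $Y$ be a maximal $\ell_J$-separated
subset of $X_0$. The block of $q\in Y$ consists of the unknowns of $V_J$ having
a vertex at distance less than $3\ell_J$ from $q$. If $I_q$ is its injection
into $V_J$, we take
\[
  Q_J=\varkappa^{-1}\sum_{q\in Y}I_q(I_q^TA_JI_q)^+I_q^T,
\]
where $\varkappa\ge1$ is the largest number of blocks coupled by $A_J$ to a
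single block, itself included.

\begin{theorem}\label{thm:main}
Let $k\in\{0,1,2\}$, in the natural or the essential case. There is $m_0$,
depending only on the data, such that for every $m\ge m_0$ the commuting
hierarchy~\eqref{eq:alphabeta} satisfies
\[
  \nm{I-Q_0A_0}_{A_0}\le1-\frac1{C_m}.
\]
Storing the hierarchy and applying $Q_0$ require at most $C_mN$ numbers and
operations. Constructing it requires at most $C_mN\log^3(2+1/h_{\min})$
operations. The constant $C_m$ depends only on $m$ and the data. In particular it
does not depend on $N$, on the grading of the mesh, on $J$ or on $\tau>0$.
\end{theorem}

\section{The steps of the proof}\label{sec:proof}

For symmetric positive semidefinite matrices we write $\nm v_K^2=v^TKv$ and
$\nm w_{R^{-1}}=\sup\{f^Tw:\nm f_R\le1\}$. The latter is finite exactly on the
range of $R$.

\medskip\noindent\textbf{First step.} We study a single filter. Let $K,R$ be
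symmetric positive semidefinite, let the spectrum of $RK$ lie in $[0,1]$, and
let $S=P(RK)$. The two expressions in~\eqref{eq:P} show that, on $[0,1]$,
\[
  tP(t)^2\le\nu^{-2},\qquad 0\le1-P(t)\le2\min(\nu\sqrt t,\nu^2t),\qquad
  1-P(t)^2\ge\frac{8t}{(2\nu+1)^2}.
\]
For the last bound, keep the terms $a=\pm1$ in $1-P$ and the term $a=0$ in
$1+P$. The spectral theorem gives
\begin{equation}\label{eq:filter0}
\begin{gathered}
  \nm{Sx}_K\le\nm x_K,\qquad \nm{x-Sx}_{R^{-1}}\le2\nu\nm x_K,\\
  \nm{Sx}_{R^{-1}}\le\nm x_{R^{-1}},\qquad \nm{Sx}_K\le\nu^{-1}\nm x_{R^{-1}}.
\end{gathered}
\end{equation}
We claim that, for all $U$ and $w$, the vector $\tU=S(U-w)$ satisfies
\begin{equation}\label{eq:filter}
  \nm{\tU}_K^2+c_m\bigl(\nm{U-\tU}_{R^{-1}}^2+\nm{K\tU}_R^2\bigr)
  \le\nm U_K^2+C_m\nm w_{R^{-1}}^2 .
\end{equation}
The coefficient $1$ in front of $\nm U_K^2$ will allow us to sum over the
levels.

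Put $x=U-w$ and $g=\nm{Kx}_R$. With $\Theta=K^{1/2}RK^{1/2}$ and $\xi=K^{1/2}x$,
we have $g^2=\xi^T\Theta\xi$ and $K^{1/2}Sx=P(\Theta)\xi$. The bounds on $P$
therefore give
\[
  \nm{Sx}_K^2\le\nm x_K^2-\frac{8g^2}{(2\nu+1)^2},\qquad \nm{KSx}_R\le g,\qquad
  \nm{x-Sx}_{R^{-1}}\le2\nu^2g .
\]
Moreover $\nm x_K^2=\nm U_K^2-2w^TKx-\nm w_K^2\le\nm U_K^2+2g\nm w_{R^{-1}}$, and
$U-\tU=w+(x-Sx)$. Young's inequality yields~\eqref{eq:filter}.

\medskip\noindent\textbf{Second step.} The diagonal matrices dominate the
Galerkin matrices: if $v\in V_j$ and $z\in W_j$ are supported on $j$-active
simplices, then
\begin{equation}\label{eq:dominate}
  \ell_j^2\nm v_{K_j}^2+\nm v_{M_j}^2\le\nm v_{D_j}^2,\qquad
  \ell_j^2\nm z_{K_j'}^2\le\nm z_{D_j}^2 .
\end{equation}
On a level where this holds, the spectra of $R_jK_j$, $R_j'K_j'$ and $\hR_jM_j$
lie in $[0,1]$. The first step then applies to the three filters. Furthermore,
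for all $v\in V_j$,
\begin{equation}\label{eq:mass}
  \nm v_{M_j}\le\ell_j\nm v_{R_j^{-1}},\qquad
  \nm{M_jv}_{R_j}\le\ell_j\nm v_{M_j}.
\end{equation}

For $j=0$, \eqref{eq:dominate} follows from the inverse inequality and the
factor $m^3$ in $\omega_0$. Assume it up to level $j$. Let $v\in V_{j+1}$ be
supported on $(j+1)$-active simplices. Split it as $v'+v''$, where $v'$ is
supported on the $j$-active simplices and $v''$ on the $j$-frozen ones.

By Lemma~\ref{lem:geo}(i), $T_jv'$ is supported on $j$-active simplices, and
$\tL_p$ contains only $j$-active vertices when $p$ is $j$-active. Parts (ii),
(iv) and (v) then give
\[
  \nm{T_jv'}_{D_j}^2\lesssim\sum_{p\in X_j,\ h_p\le\ell_j}\omega_j(p)
  \sum_{n\in\tL_p}s_{j+1}(n)^{-2k}\sum_{\eta\ni n}v'(\eta)^2
  \le m^{-\theta}\nm{v'}_{D_{j+1}}^2 .
\]
The filter $\hS_j$ does not increase the $M_j$-norm. It does not change the
$K_j$-norm, since it only adds an element of the range of $G_j$.
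By~\eqref{eq:filter0} and~\eqref{eq:mass},
\begin{equation}\label{eq:vprime}
  \ell_{j+1}^2\nm{v'}_{K_{j+1}}^2+\nm{v'}_{M_{j+1}}^2
  \le\Bigl(\frac{m^2}{\nu^2}+1\Bigr)\nm{T_jv'}_{D_j}^2
  \lesssim m^{0.02-\theta}\nm{v'}_{D_{j+1}}^2 .
\end{equation}

The vector $v''$ belongs to each of $V_0,\dots,V_{j+1}$, and $T_lv''=v''$ for
$l\le j$. The same inequalities give
\[
  \nm{v''}_{K_{l+1}}\le\nm{v''}_{K_l},\qquad
  \nm{v''}_{M_{l+1}}\le\nm{v''}_{M_l}+2\nu\ell_l\nm{v''}_{K_l}.
\]
Each $\sigma$ in its support is a mesh simplex whose vertices have sizes
$h_p\approx h_\sigma>\ell_j$, and $D_{j+1}(\sigma)\gtrsim m^3h_\sigma^{3-2k}$.
Summing over $l$ and using the inverse inequality, we obtain
\begin{equation}\label{eq:vsecond}
\begin{split}
  \ell_{j+1}^2\nm{v''}_{K_{j+1}}^2+\nm{v''}_{M_{j+1}}^2
  &\lesssim\ell_{j+1}^2\nm{v''}_{K_0}^2+\nm{v''}_{M_0}^2\\
  &\lesssim m^2\sum_\sigma h_\sigma^{3-2k}v''(\sigma)^2
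  \lesssim m^{-1}\nm{v''}_{D_{j+1}}^2 .
\end{split}
\end{equation}
The constants in~\eqref{eq:vprime} and~\eqref{eq:vsecond} depend on neither $m$
nor $j$, and $\theta>0.02$. For large $m$ this proves the first inequality
in~\eqref{eq:dominate} on level $j+1$. The second is obtained by the same two
estimates, with $k-1$, $K'$, $\alpha$ in place of $k$, $K$, $\beta$ and without
the mass terms.

\medskip\noindent\textbf{Third step.} The oversampling compensates for the
growth of the weights. For $n\in X_j$, put $O_{j,n}=\Omega\cap B(n,cs_j(n))$.
For small $c$ these sets are disjoint on each level, by
Lemma~\ref{lem:geo}(ii). Let $\cM$ be the Hardy--Littlewood maximal operator. We
claim that, for $f\in L^2(\R^3)$,
\begin{equation}\label{eq:carleson}
  \sum_{j<J}\ \sum_{n\in X_j,\ h_n\le\ell_j}
  \frac{s_j(n)^2\,\omega_j(n)}{\ell_j^2}\,\inf_{O_{j,n}}(\cM f)^2
  \lesssim_m\nm f_{L^2}^2 .
\end{equation}
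Fix a $j$-active $n\in X_j$, and write $\ell=\ell_j$, $s=s_j(n)$, $O=O_{j,n}$.
It is enough to prove
\begin{equation}\label{eq:two}
  \omega_j(n)\lesssim_m s^2\ell,\qquad
  \frac{s^4}{\ell}\lesssim_m\int_O\Bigl(\frac{h(x)}\ell\Bigr)^{1/12}dx .
\end{equation}
Indeed $h\lesssim\ell$ on $O$. The left-hand side of~\eqref{eq:carleson} is then
at most
\[
  C_m\int_\Omega(\cM f)(x)^2\sum_{j:\ \ell_j\gtrsim h(x)}
  \Bigl(\frac{h(x)}{\ell_j}\Bigr)^{1/12}dx .
\]
The series is geometric, and $\cM$ is bounded on $L^2$.

The weight $\omega_j(n)$ is a sum over the lineages ending at $n$. They start at
vertices $p$ with $\dist(p,n)\le3r_{j-1}(n)$, and all these satisfy
$h_p\le\ell$. A lineage stays at $p$, and collects no factor, as long as $p$ is
frozen. There remain at most $\log_m(\ell/h_p)$ steps. Each has at most
$C\le m^\theta$ continuations and contributes a factor at most $m^\theta$. Hence
\begin{equation}\label{eq:omega}
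  \omega_j(n)\le m^3\sum_{\dist(p,n)\le3r_{j-1}(n)}h_p^3\,(\ell/h_p)^{1/12}.
\end{equation}

If $3r_{j-1}(n)<h_n$, the sum reduces to $p=n$. Then $s\approx h_n\le\ell$, and
$h\approx s$ on $O$ by~\eqref{eq:mesh}, so~\eqref{eq:two} holds.

Otherwise $s\approx r_{j-1}(n)$, so that $\Phi_j(n)\approx_m(\ell/s)^9$. The
vertices $p$ within distance $Cs$ of $n$ have $h_p\lesssim s\lesssim\ell$. By a
volume count and by~\eqref{eq:Phi}, the sums over these vertices satisfy
\[
  \sum h_p^3\lesssim s^3,\qquad
  \sum h_p^3\,(\ell/h_p)\lesssim\ell^3\Phi_j(n)\lesssim_m s^3(\ell/s)^{12}.
\]
Hölder's inequality in~\eqref{eq:omega} gives $\omega_j(n)\lesssim_m
s^3(\ell/s)$. The second sum also shows that the mean of $\ell/h$ on $O$ is
$\lesssim_m(\ell/s)^{12}$. By Jensen's inequality, the mean of $(h/\ell)^{1/12}$
on $O$ is $\gtrsim_m s/\ell$. This proves~\eqref{eq:two}.

\medskip\noindent\textbf{Fourth step.} Commutativity yields approximation modulo
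the range of $G_j$. Given $u\in V_0$, we construct $U_j\in V_j$, depending
linearly on $u$, and $w_j\in V_j$, $z_j\in W_j$, such that $U_0=u$ and
\begin{gather}
  U_j-T_jU_{j+1}=w_j+G_jz_j\qquad(j<J),\label{eq:homotopy}\\
  \sum_{j<J}\nm{w_j}_{R_j^{-1}}^2\lesssim_m\nm u_{K_0}^2,\qquad
  \sum_{j<J}\nm{z_j}_{(R_j')^{-1}}^2\lesssim_m\nm u_{M_0}^2 .\label{eq:wz}
\end{gather}

Let $F=\overline\Omega$ in the natural case and $F=\R^3\setminus\Omega$ in the
essential case. There are a bounded Lipschitz vector field $e$ and $t_0,c_0>0$
such that, for every $x\in F$, the convex set
\[
  \Gamma(x)=\{x+t(e(x)+y):0\le t\le t_0,\ |y|\le c_0\}
\]
lies in $F$. A constant field has this property in each Lipschitz chart, and the
zero field has it away from the boundary. Glue these fields by a partition of
unity, and perform the corresponding displacements one after the other.

Let $\kappa$ be a large constant. For $y$ in the unit ball, place the vertex
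$p\in X_j$ at
\[
  x_p^j(y)=\begin{cases}
  p+s_j(p)\,(\kappa e(p)+y)&\text{if }h_p\le\ell_{j-1}\quad
  (\text{$p$ is \emph{shifted}}),\\
  p&\text{otherwise}.\end{cases}
\]
No vertex is shifted on level $0$. For $j<J$ and $\sigma\in\cS_j$, let
$Z_\sigma$ be the convex hull of the points $x_p^j(y)$, $p\in\sigma$, and
$x_n^{j+1}(y)$, $n\in\tC_\sigma$. By Lemma~\ref{lem:geo}(i), the unshifted
points among them are the vertices of a face $\sigma^\circ$ of $\sigma$. This
face is empty or is a simplex of the mesh. It lies in $\partial\Omega$ if
$\sigma\in\cS_j^\partial$.

Suppose that $|x-p|\lesssim s_j(p)$ for $p\in\sigma$. Consider one of the
shifted points. It has the form $a+s_a(\kappa e(a)+y)$, with $s_a=s_j(a)$ or
$s_{j+1}(a)$. By Lemma~\ref{lem:geo}, $|a-x|\lesssim s_a\le2\ell_j\le2/m$. The
point therefore equals $x+\kappa s_a(e(x)+y')$ with $|y'|\lesssim1/\kappa+1/m$.
We fix $\kappa$ according to the data and take $m$ large, so that it belongs to
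$\Gamma(x)$.

Apply this to all the points $x$ of $\sigma^\circ$. If $\sigma^\circ$ is empty,
apply it to the origin $x$ of a lineage ending in $\sigma$, which can be taken
on $\partial\Omega$ when $\sigma\in\cS_j^\partial$. By convexity, $Z_\sigma$
lies in the union of the sets $\Gamma(x)$. Hence
\[
  Z_\sigma\subset\overline\Omega\ \text{ in the natural case},\qquad
  Z_\sigma\cap\Omega=\emptyset\ \text{ in the essential case, if }
  \sigma\in\cS_j^\partial .
\]
We extend $u$ and $du$ by zero. They are piecewise polynomial forms with
matching traces, on $\overline\Omega$ in the natural case and on $\R^3$ in the
essential case. They can thus be integrated over every affine simplex in
$Z_\sigma$, and Stokes' formula holds there by subdivision. For
$\sigma\in\cS_j^\partial$, all these integrals vanish.

Consider oriented chains on the disjoint union of $X_j$ and $X_{j+1}$, in which
the two copies of each $j$-frozen vertex are identified. These copies occupy the
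same position. The map $T_j^T\sigma=\sum_\eta(T_j)_{\sigma\eta}\,\eta$, taken
without boundary conditions, commutes with $\partial$ and preserves the sum of
the coefficients of $0$-chains. Choose a vertex $p_\sigma$ in each
$\sigma\in\cS_j$. By induction on the dimension, define the cone
\[
  H\sigma=p_\sigma*(\sigma-T_j^T\sigma-H\partial\sigma),
\]
the last term being absent for vertices. The chain in parentheses is a reduced
cycle, so that $\partial H+H\partial=I-T_j^T$. The chain $H\sigma$ consists of
$O(1)$ simplices with $O(1)$ coefficients and with vertices in
$\sigma\cup\tC_\sigma$. It vanishes if $\sigma$ is $j$-frozen.

Place the vertices as above, and denote by $\langle\cdot\rangle$ the mean over
$y$. For $k$-simplices $\sigma$ and $(k-1)$-simplices $\sigma'$, set
\[
  U_j(\sigma)=\Bigl\langle\int_\sigma u\Bigr\rangle,\qquad
  w_j(\sigma)=\Bigl\langle\int_{H\sigma}du\Bigr\rangle,\qquad
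  z_j(\sigma')=\Bigl\langle\int_{H\sigma'}u\Bigr\rangle .
\]
These cochains vanish on $\cS_j^\partial$, and $w_j,z_j$ vanish on $j$-frozen
simplices. We have $U_0=u$, and~\eqref{eq:homotopy} is Stokes' formula.

Let $\sigma\in\cS_j$ be an $i$-simplex, $n\in\sigma$ and $s=s_j(n)$. Let $f$ be
whichever of $u,du$ has degree $i+1$. We show that
\begin{equation}\label{eq:pointwise}
  \Bigl|\Bigl\langle\int_{H\sigma}f\Bigr\rangle\Bigr|\lesssim_m
  s^{i+1}\inf_{O_{j,n}}\cM f .
\end{equation}
A simplex of $H\sigma$ lies in $B(n,C_ms)$. It has $i+2$ vertices, so at least
one of them is shifted. Its point with positive barycentric coordinates
$(\lambda_a)$ is $\xi+ty$, where $\xi$ and $t=\sum_{a\text{ shifted}}\lambda_as_a>0$
do not depend on $y$. By Fubini's theorem, it suffices to bound the mean of $|f|$
on $B(\xi,t)$ by $C_m$ times its mean on $B(n,C_ms)$.

This is clear if $t\ge cs$. Suppose $t<cs$, with $c$ small. As all
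$s_a\gtrsim s$, some vertex is unshifted. Then $h\approx s$ on $\sigma^\circ$,
and $B(\xi,t)$ lies within distance $C\kappa t$ of $\sigma^\circ$.
By~\eqref{eq:mesh}, this ball meets only elements of diameter $\approx s$. On
each of them $f$ is a polynomial of degree at most one, so the maximum of $|f|$
is controlled by its mean. This proves~\eqref{eq:pointwise}.

By the definition of $D_j$ and Lemma~\ref{lem:geo}(iv), the two sums
in~\eqref{eq:wz} are now at most $C_m$ times the left-hand side
of~\eqref{eq:carleson}, for $f=du$ and $f=u$ respectively. This
proves~\eqref{eq:wz}.

\medskip\noindent\textbf{Fifth step.} We pass from $T_j$ to $\beta_j$. Put
$\tU_j=S_j(U_j-w_j)$. Since $S_jG_j=G_j$, relation~\eqref{eq:homotopy} gives
\[
  \hU_j:=\beta_jU_{j+1}=\hS_j(\tU_j-G_jz_j).
\]
Let $v_j=U_j-\tU_j$ and $g_j=\tU_j-\hU_j$. The vector $g_j$ is in the range of
$G_j$, so $K_j\hU_j=K_j\tU_j$. Inequality~\eqref{eq:filter} for the pair
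$(K_j,R_j)$ reads
\[
  \nm{U_{j+1}}_{K_{j+1}}^2+c_m\bigl(\nm{v_j}_{R_j^{-1}}^2+\nm{K_j\hU_j}_{R_j}^2\bigr)
  \le\nm{U_j}_{K_j}^2+C_m\nm{w_j}_{R_j^{-1}}^2 .
\]
It telescopes, and~\eqref{eq:wz} yields
\begin{equation}\label{eq:Kpart}
  \nm{U_J}_{K_J}^2+\sum_{j<J}\bigl(\nm{v_j}_{R_j^{-1}}^2+\nm{K_j\hU_j}_{R_j}^2\bigr)
  \lesssim_m\nm u_{K_0}^2 .
\end{equation}

Next apply~\eqref{eq:filter} to the pair $(M_j,\hR_j)$. Using~\eqref{eq:mass}
and $\nm{G_jz}_{\hR_j^{-1}}\le\nm z_{(R_j')^{-1}}$, we get
\begin{multline*}
  \nm{U_{j+1}}_{M_{j+1}}^2
  +c_m\bigl(\nm{g_j}_{\hR_j^{-1}}^2+\nm{M_j\hU_j}_{\hR_j}^2\bigr)\\
  \le\bigl(\nm{U_j}_{M_j}+\ell_j\nm{v_j}_{R_j^{-1}}\bigr)^2
  +C_m\nm{z_j}_{(R_j')^{-1}}^2 .
\end{multline*}
Let $\mu=\max_{j\le J}\nm{U_j}_{M_j}$ and
$\Lambda=\sum_{j<J}\ell_j\nm{v_j}_{R_j^{-1}}$. When we sum up to any level, the
terms containing $v_j$ contribute at most $2\mu\Lambda+\Lambda^2$. Since
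$\sum_{j<J}\tau\ell_j^2\le1$, estimate~\eqref{eq:Kpart} gives
$\tau\Lambda^2\lesssim_m\nm u_{K_0}^2$. With~\eqref{eq:wz} and Young's
inequality,
\begin{equation}\label{eq:Mpart}
  \tau\mu^2+\tau\sum_{j<J}\bigl(\nm{g_j}_{\hR_j^{-1}}^2+\nm{M_j\hU_j}_{\hR_j}^2\bigr)
  \lesssim_m\nm u_{A_0}^2 .
\end{equation}

The definition of $E_j$, the identity $G_j^TK_j=0$ and~\eqref{eq:mass} imply
\begin{align*}
  \nm{U_j-\hU_j}_{E_j^{-1}}^2&\le3\nm{v_j}_{R_j^{-1}}^2+3\tau\nm{g_j}_{\hR_j^{-1}}^2,\\
  \nm{A_j\hU_j}_{E_j}^2&\le\nm{K_j\hU_j}_{R_j}^2+\tau^2\ell_j^2\mu^2
  +\tau\nm{M_j\hU_j}_{\hR_j}^2 .
\end{align*}
Adding~\eqref{eq:Kpart} and~\eqref{eq:Mpart}, we conclude that
\begin{equation}\label{eq:stable}
  \nm{U_J}_{A_J}^2+\sum_{j<J}\bigl(\nm{U_j-\hU_j}_{E_j^{-1}}^2
  +\nm{A_j\hU_j}_{E_j}^2\bigr)\lesssim_m\nm u_{A_0}^2 .
\end{equation}

\medskip\noindent\textbf{Sixth step.} We treat the last level. The spectrum of
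$Q_JA_J$ lies in $[0,1]$; for $\tau>1$ this is ensured by the choice of
$\varkappa$. We claim that
\begin{equation}\label{eq:last}
  f^TU_J\lesssim_m\nm f_{Q_J}\nm u_{A_0}\qquad\text{for $f$ in the range of }A_J .
\end{equation}
For $\tau\le1$ this follows from~\eqref{eq:stable}.

Let $\tau>1$, so that $\ell_J^{-2}\le m^2\tau$. Normalize the functions
$(2-\dist(\cdot,q)/\ell_J)_+$, $q\in Y$, into a partition of unity $(\chi_q)$ on
$X_0$. Define $u^q(\sigma)$ as $u(\sigma)$ times the mean of $\chi_q$ over the
vertices of $\sigma$. Then $u=\sum_qu^q$, and $O(1)$ terms are nonzero on each
element. On an element with a vertex $p$, the coefficients of $u^q-\chi_q(p)u$
are $\lesssim(h_p/\ell_J)|u(\sigma)|$. The inverse inequality gives
\[
  \sum_q\nm{u^q}_{A_0}^2\lesssim\nm u_{K_0}^2+(\tau+\ell_J^{-2})\nm u_{M_0}^2
  \lesssim_m\nm u_{A_0}^2 .
\]

Let $U_J^q$ be the cochain associated with $u^q$ in the fourth step, so that
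$U_J=\sum_qU_J^q$. It is supported in the block of $q$. Indeed, let
$U_J^q(\sigma)\ne0$. If no vertex of $\sigma$ is shifted, then
$U_J^q(\sigma)=u^q(\sigma)$, and $\sigma$ has a vertex within $2\ell_J$ of $q$.
If a vertex $n$ is shifted, the placed simplex stays within $C\ell_{J-1}$ of $n$
and meets only elements of diameter $\lesssim\ell_{J-1}$. Hence
$\dist(n,q)\le2\ell_J+C\ell_J/m<3\ell_J$.

The Cauchy--Schwarz inequality in each block now gives
\[
  f^TU_J\le\varkappa^{1/2}\nm f_{Q_J}\Bigl(\sum_q\nm{U_J^q}_{A_J}^2\Bigr)^{1/2}.
\]
We apply~\eqref{eq:stable} to each $u^q$. The bound $\varkappa\lesssim1$, which
depends only on supports, is checked in Section~\ref{sec:cost}. This
proves~\eqref{eq:last}.

\medskip\noindent\textbf{Seventh step.} We conclude by a standard argument for
subspace correction methods; compare~\cite{XZ}. For $j<J$ we have
$\tau\ell_j^2\le1$, so~\eqref{eq:dominate} places the spectrum of $E_jA_j$ in
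$[0,1]$. From~\eqref{eq:cycle},
\[
  A_j-A_jQ_jA_j=(I-A_jE_j)(A_j-A_j\beta_jQ_{j+1}\beta_j^TA_j)(I-E_jA_j).
\]
The matrices $\beta_jQ_{j+1}\beta_j^TA_j$ and $Q_{j+1}A_{j+1}$ have the same
nonzero eigenvalues. By downward induction, the spectrum of $Q_0A_0$ lies in
$[0,1]$.

Put $f_0=A_0u$ and $f_{j+1}=\beta_j^T(I-A_jE_j)f_j$. Each $f_j$ is in the range
of $A_j$, and~\eqref{eq:cycle} gives
\[
  \nm{f_0}_{Q_0}^2\ge\sum_{j<J}\nm{f_j}_{E_j}^2+\nm{f_J}_{Q_J}^2 .
\]
Telescoping the numbers $f_j^TU_j$, and using~\eqref{eq:stable}
and~\eqref{eq:last}, we find
\[
  \nm u_{A_0}^2=\sum_{j<J}f_j^T\bigl(U_j-\hU_j+E_jA_j\hU_j\bigr)+f_J^TU_J
  \lesssim_m\nm{A_0u}_{Q_0}\nm u_{A_0}.
\]
Thus the spectrum of $Q_0A_0$ lies in $[1/C_m,1]$. This is the convergence
statement of Theorem~\ref{thm:main}.

\section{Construction and cost of the coarse functions}\label{sec:cost}

We first bound the supports. Say that a matrix indexed by simplices has
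\emph{reach} $\rho$ if, for each nonzero entry $(\sigma,\eta)$, either
$\sigma=\eta$ or $\sigma\cup\eta$ has diameter at most $\rho$ for $\dist$.
Reaches add under multiplication. We claim that $\beta_0\cdots\beta_{j-1}$, whose
columns are the coarse functions of level $j$, has reach $\ell_j$.

Assume this on level $j$. A nonzero entry of $K_j$ or $M_j$ comes from an element
on which two coarse functions are both nonzero. If one of them is indexed by a
$j$-active simplex, this element has a vertex within $\ell_j$ of a $j$-active
vertex. Its diameter is then $\lesssim\ell_j$, by~\eqref{eq:mesh}. Hence
$R_jK_j$, $R_j'K_j'$ and $\hR_jM_j$ have reach $C\ell_j$, and so does $T_j$. It
follows that $\alpha_j$, $\beta_j$ and $\beta_0\cdots\beta_j$ have reach
$C\nu\ell_j$. For large $m$ this is at most $\ell_{j+1}$, which proves the
claim.

In particular, if the blocks of $q$ and $q'$ are coupled by $A_J$, some element
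has a vertex within $4\ell_J$ of $q$ and a vertex within $4\ell_J$ of $q'$. For
a given $q$, all but $O(1)$ such elements have diameter at most $\ell_J$. Since
$Y$ is $\ell_J$-separated, $\varkappa\lesssim1$.

We now count the matrix operations. The $j$-frozen rows of $\alpha_j$ and
$\beta_j$ are unit vectors, and those of $E_j$ vanish. Frozen unknowns, and the
matrix entries between them, are therefore stored in place and are not copied
from level to level. All the work on level $j$ takes place within distance
$C_m\ell_j$ of the $j$-active vertices. This holds for the cycle and for the
computation of $\alpha_j$, $\beta_j$, $K_{j+1}$ and $M_{j+1}$.

Since $s_j\gtrsim_m\ell_j\Phi_j^{-1/9}$, Lemma~\ref{lem:geo}(ii) and (iv) show
that at most $C_m\Phi_j(q)^{1/3}$ simplices of $\cS_j$ or $\cS_{j+1}$ have a
vertex within $C_m\ell_j$ of a given vertex $q$. Let $Y_j$ be a maximal
$\ell_j$-separated set of $j$-active vertices of the mesh. Even if the local
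matrices are multiplied as dense matrices, the work and storage on level $j$ are
at most $C_m\sum_{q\in Y_j}\Phi_j(q)$.

In~\eqref{eq:Phi}, the $j$-frozen vertices are $\ell_j$-separated and contribute
$O(1)$. For the other vertices we exchange the summations. Every
$\ell_j$-separated set $Y'$ thus satisfies
\begin{equation}\label{eq:sumPhi}
  \sum_{q\in Y'}\Phi_j(q)\lesssim|Y'|+\sum_{h_p\le\ell_j}(h_p/\ell_j)^2 .
\end{equation}
The disjoint sets $\Omega\cap B(q,c\ell_j)$, $q\in Y_j$, are covered by elements
of diameter $\lesssim\ell_j$. Hence
$|Y_j|\lesssim\sum_{h_p\lesssim\ell_j}(h_p/\ell_j)^3$, and
\[
  \sum_{j<J}\sum_{q\in Y_j}\Phi_j(q)\lesssim
  \sum_p\ \sum_{j:\ \ell_j\gtrsim h_p}(h_p/\ell_j)^2\lesssim N .
\]

If $\tau\le1$, then $\ell_J>1/m$. Since $\Phi_J\le1+N$, the matrix $A_J$ has
order $\lesssim_mN^{1/3}$. If $\tau>1$, the block of $q$ has order
$\lesssim_m\Phi_J(q)^{1/3}$, and~\eqref{eq:sumPhi} applies to $Y$. In both cases
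dense elimination computes $Q_J$ in $C_mN$ operations.

It remains to compute the radii, the sets $X_j$ and the matrices $\ba$. All
three require only shortest-path searches in the graph of the mesh. Fix $j$. For
each $t=2^a\ell_j\lesssim1$, $a\ge0$, select greedily a maximal $t$-separated
set, and attach each vertex $p$ to a selected vertex within distance $t$. Let
$\Sigma_t(p)$ be the sum of $\min(h_q,\ell_j)^2$ over the ball of radius $2t$
around that selected vertex. It lies between the corresponding sums over the
balls of radii $t$ and $3t$ around $p$. Therefore
\[
  r_j(p)=\frac{\ell_j}3\Bigl(1+\sum_t\ell_j^2t^{-4}\Sigma_t(p)\Bigr)^{-1/9}
\]
is an admissible choice. The set $X_{j+1}$ and the
entries~\eqref{eq:tents} are obtained by a search of radius $2r_j(n)$ from each
vertex $n$ that is kept. The blocks of the last level are obtained similarly.

In each of these families the balls have bounded overlap, so a family costs
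$O(N\log N)$ operations with Dijkstra's algorithm. There are
$O(\log^2(2+1/h_{\min}))$ families, and $N\lesssim h_{\min}^{-3}$. The
logarithms in the set-up cost come only from these searches. This completes the
proof of Theorem~\ref{thm:main}.

\end{document}
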